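# Crossing Covariate Paths and the Limits of Distribution-Free Conditional Prediction in Concurrent Functional Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study simultaneous prediction bands in the concurrent model $Y(t)=g(t,X(t),U)$. The function $g$ and the law of the noise $U$ are arbitrary, $U$ is independent of $X$, and the curves are continuous and fully observed. We construct a band whose coverage, conditional on the whole covariate path, holds in finite samples for every such model, up to an average slack $\delta\ge 2/n$. For fixed $\delta$, the band is asymptotically as narrow as the best band for the true conditional law, provided that independent covariate paths can meet in every time interval. For coverage levels above one half and small $\delta$, this crossing condition is also necessary. For Hölder responses and covariates with regular two-point laws, the slack and the excess width vanish at polynomial rates. These rates extend to any number of covariates when the regularity of their transition laws is known. We also give a distribution-free calibration of the Kac-Rice band for one real covariate.

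**Keywords:** functional data analysis, simultaneous prediction, conditional coverage, distribution-free inference

## 1 Introduction

A simultaneous prediction band gives a range within which a new curve should stay at all times. When curves come with covariates, the range should be correct for the covariates of the individual at hand. Creutzinger et al. (2026) construct such conditional bands for concurrent functional linear regression, using the Kac-Rice critical values of Liebl and Reimherr (2023). Their guarantee is asymptotic and requires a linear mean and a Student's t-type error process. Conformal bands (Lei et al., 2015; Diquigiovanni et al., 2021, 2022) need neither assumption, but their coverage is an average over the covariates.

One seems forced to choose between these guarantees. In ordinary regression with a continuous covariate, distribution-free conditional coverage requires intervals of infinite expected length (Vovk, 2012; Lei and Wasserman, 2014). Even coverage on all subpopulations of a given size costs essentially as much as marginal coverage at a far more stringent level (Barber et al., 2021). These bounds hold however smooth the true model is, because the data cannot confirm that it is smooth.

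In this paper, we determine when concurrent regression escapes this restriction. We assume that the response at time $t$ depends on the covariate only through its value at $t$, that the noise is independent of the covariate, and that continuous curves are observed in full. We obtain four results.

1. **Validity and oracle width.** One band has finite-sample conditional coverage in every such model, up to a slack $\delta\ge2/n$. If covariate paths can meet in every time interval, then for fixed $\delta$ it is asymptotically as narrow as the oracle band (Theorem 3). A real covariate whose values at two times have a joint density satisfies this crossing condition.
2. **Necessity.** Without the crossing condition, and for coverage levels above one half, no procedure has both properties once $\delta$ is small. For covariates without atoms, the order $1/n$ of the slack cannot be improved (Theorem 4).
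3. **Polynomial rates.** For Hölder responses and a real covariate with bounded two-point densities, the slack and the excess width are polynomially small, although the covariate is infinite-dimensional. The same holds for any number of covariates if validity is required only over covariate laws with regular transitions (Theorem 6).
4. **A computable band.** For a real covariate, the Kac-Rice critical value can be calibrated by counting, so that it is valid in every model. In the linear model with t-type errors and a smooth nondegenerate Gaussian covariate, this costs nothing asymptotically (Theorem 7).

The results rest on one observation. Smoothness in the covariate cannot be checked, but smoothness in time is visible in every response curve. When two subjects are both crossed by a third covariate path at nearby times, the change from one covariate value to the other is a short passage of time along that path. The observed curves show how much a response can change in that time.

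The closest earlier work uses repeated covariate values. Lee and Barber (2021) exploit repeats of discrete covariates, and Lee et al. (2023) use repeated measurements to control the second moment of the conditional miscoverage. Here, no two subjects need to share a covariate path. Gibbs et al. (2025) obtain finite-sample coverage over a prescribed finite-dimensional class of covariate shifts, whereas we cover all measurable subpopulations. Izbicki et al. (2020) and Chernozhukov et al. (2021) obtain conditional coverage asymptotically, under consistency conditions. Bastian (2026) extends Kac-Rice-type bands to rough curves, for asymptotic inference on means. Comparing records at the crossing points of tracks is an old practice in geophysics (Wessel and Watts, 1988), but we know of no earlier use of crossings for conditional coverage.

Section 2 contains the model, the main band and its converse. Section 3 gives the rates, Section 4 treats the Kac-Rice band, and Section 5 discusses limitations. All proofs are in Appendix A.

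## 2 Bands for Nonparametric Concurrent Regression

Let $X$ be a random continuous path from $[0,1]$ to $\mathbb R^K$, with law $\mu$. A *concurrent model* is given by

$$Y(t)=g(t,X(t),U),\qquad t\in[0,1],\tag{1}$$

where $U$ is a random element of a Polish space that is independent of $X$, $g$ is a real Borel function, and $Y$ is continuous outside a null set. The noise $U$ may be an entire random field. Thus (1) contains the linear model with any independent continuous error process, as well as nonlinear, heteroskedastic and random-coefficient models.

We observe an iid sample $(X_1,Y_1),\dots,(X_n,Y_n)$ and the covariate of a further independent pair $(X_{\mathsf{new}},Y_{\mathsf{new}})$. For a fixed path $x$, put $Y^x(t)=g(t,x(t),U)$, and define $Y_i^x$ in the same way from $U_i$. For $\mu$-almost every $x$, the curve $Y^x$ is almost surely continuous and has the conditional law of $Y$ given $X=x$.

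A *band* $B$ assigns a closed interval $B(t)$, possibly unbounded, to each $t$. We write $y\in B$ if $y(t)\in B(t)$ for all $t$. The area of $B$ is $|B|=\int_0^1|B(t)|\,dt$, and $B^{+\epsilon}$ denotes $B$ enlarged by $\epsilon$ on both sides. Bands and procedures are assumed measurable. For $\alpha\in(0,1)$, the *oracle area* is

$$w_\alpha(x)=\inf\{|B|:\mathbb P(Y^x\notin B)<\alpha\}.$$

For each $x$, replacing $<$ by $\le$ changes this value for at most countably many $\alpha$. We put $w_\alpha=\infty$ for $\alpha\le0$.

**Definition 1 (Validity)** A procedure $\hat B$ is *$(\alpha,\delta)$-valid* for a class of models if, in each of them and for every Borel set $A$ of paths,

$$\mathbb P(Y_{\mathsf{new}}\notin\hat B,\ X_{\mathsf{new}}\in A)\le\alpha\,\mu(A)+\delta.$$

Equivalently, $\mathbb E\big(\mathbb P(Y_{\mathsf{new}}\notin\hat B\mid X_{\mathsf{new}})-\alpha\big)_+\le\delta$. Exact conditional coverage is the case $\delta=0$. With $\delta=2/n$, every subpopulation of share $p$ has miscoverage at most $\alpha+2/(np)$.

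**Definition 2 (Crossing condition)** Two paths *meet* at time $t$ if they have the same value at $t$. The law $\mu$ satisfies the *crossing condition* if, for every closed interval $I\subset[0,1]$ of positive length and $\mu$-almost every $x$,

$$\mu\{z: z\text{ meets }x\text{ at some time in }I\}>0.$$

Examples are given in Appendix A.1.

### 2.1 Matching Along Reference Paths

Let $\omega(y,h)=\sup_{|s-t|\le h}|y(s)-y(t)|$ be the oscillation of a curve. For an integer $r$, the *windows* are $I_l=[(l-1)/r,\,l/r]$, $l=1,\dots,r$. Step functions and step bands are constant on each window, with shared endpoints assigned to the left window. Step bands thus correspond to boxes in $\mathbb R^r$. Put

$$v(r,k)=2\sqrt{2\log\big(2(k+1)^{2r}\big)/k},$$

and let $k_r$ be the smallest $k$ with $v(r,k)\le1/r$.

**Algorithm 1: Matching at resolution $r$**

*Input:* a sample and a target path $x$. Split the subjects by their index modulo three into reference paths $Z_1,Z_2,\dots$ (covariates only), pilot curves $W_1,W_2,\dots$ (responses only), and candidates $(X_i,Y_i)$.

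1. For each $l$, let $Z_{j_l}$ be the first reference that meets $x$ in $I_l$. Let $t_l$ be their first meeting time in $I_l$.
2. Let $h_j$ be the largest $h\in\{1,\frac12,\frac14,\dots\}$ such that $\omega(W_i,h)\le1/r$ for all $i\le rj(j+1)$. Only $h_{j_1},\dots,h_{j_r}$ are needed.
3. Call candidate $i$ a *match* if, for each $l$, $X_i$ meets $Z_{j_l}$ at a time within $h_{j_l}$ of $t_l$. Let $s_{il}$ be the first such time. For the first $k_r$ matches, record $V_i=(Y_i(s_{i1}),\dots,Y_i(s_{ir}))$.
4. Among boxes $\prod_l[a_l,b_l]$ containing at least a fraction $1-\alpha+2/r$ of the $V_i$, choose one that minimizes $\sum_l(b_l-a_l)$.

*Output:* the step band $B_r$ equal to $[a_l-1/r,\,b_l+1/r]$ on $I_l$. If $r<2/\alpha$ or the sample is exhausted, the run *fails* and returns $B_r\equiv\mathbb R$.

The resolution is selected on the first $\lfloor n/2\rfloor$ subjects. From them, form $q$ disjoint blocks of size $q$, with $q$ as large as possible. In each block, use the first covariate path as the target and the other subjects as the sample. Let $\hat r$ be the largest $r\le\sqrt q$ for which Algorithm 1 succeeds in each of the first $r^2$ blocks. Put $\hat r=1$ if there is none.

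Now run Algorithm 1 on the remaining $n_2=\lceil n/2\rceil$ subjects, with target $X_{\mathsf{new}}$ and resolution $\hat r$. Let $\hat\omega$ be the $\lfloor\delta(n_2+1)\rfloor$-th largest of their oscillations $\omega(Y_i,1/\hat r)$. Our band is

$$\hat B=B_{\hat r}^{+\hat\omega}.\tag{2}$$

**Theorem 3 (Conditional coverage at oracle width)** *Let $\alpha\in(0,1)$ and $2/n\le\delta<1$.*

*(a) The band (2) is $(\alpha,\delta)$-valid for all concurrent models. Moreover, in every such model and for $\mu$-almost every $x$,*

$$\mathbb P\Big(Y_{\mathsf{new}}\notin B_{\hat r}^{+\omega(Y_{\mathsf{new}},1/\hat r)}\ \Big|\ X_{\mathsf{new}}=x\Big)\le\alpha.\tag{3}$$

*(b) If $\mu$ satisfies the crossing condition and $\delta$ is fixed, then*

$$|\hat B|\le w_\alpha(X_{\mathsf{new}})+o_P(1)\qquad\text{as }n\to\infty.\tag{4}$$

*If, in addition, $Y$ lies almost surely in a fixed equicontinuous set, then (4) also holds with $\delta=2/n$.*

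Statement (3) has no slack. It gives an exactly conditional test of whether an observed curve is unusual for its covariates.

Part (a) holds for any box in Step 4 that contains the required fraction of the $V_i$. The minimization, which is NP-hard in general (Korpela et al., 2014), is needed only for (b).

Model (1) is preserved under restriction to a subinterval. Applying the procedure to each cell $J$ of a partition at level $\alpha|J|$ therefore gives the false positive rate balance of Liebl and Reimherr (2023), up to the slack.

### 2.2 Necessity of the Crossing Condition

**Theorem 4 (Lower bounds)** *Let $\delta>0$, and let $\hat B$ be any procedure, possibly randomized, that is $(\alpha,\delta)$-valid for all concurrent models.*

*(a) Suppose that $\mu$ violates the crossing condition. Then there are $a>0$ and a smooth $\phi\ge0$ with $\int\phi=1$, both depending only on $\mu$, with the following property. In the model $Y=U\phi$ with $X\sim\mu$ and $U\sim\mathcal N(0,1)$,*

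$$\mathbb P(|\hat B|\ge2u)\ge a(1-2\alpha)-\frac{2\delta}{\Phi(-u)}\qquad\text{for all }n\text{ and all }u>0,$$

*where $\Phi$ is the standard normal distribution function.*

*(b) In every concurrent model in which $X(t)$ has no atoms for each $t$,*

$$\mathbb P(|\hat B|<\infty)\le\alpha+2\sqrt{n\delta}+\delta.$$

By (b), a slack of smaller order than $1/n$ forces infinite area with probability at least $1-\alpha-o(1)$. In (a), the oracle area is at most $2\Phi^{-1}(1-\alpha/2)$. Taking $u>\Phi^{-1}(1-\alpha/2)$ and then $\delta$ small, we obtain a characterization.

**Corollary 5** *Let $\alpha<1/2$. A covariate law $\mu$ satisfies the crossing condition if and only if, for every $\delta\in(0,1)$, there is a sequence of procedures that are $(\alpha,\delta)$-valid for all concurrent models and satisfy (4) in every concurrent model with covariate law $\mu$.*

## 3 Polynomial Rates and Several Covariates

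A match must resemble the target in all windows at once, and such subjects can be very rare. For the same reason, nonparametric regression on a functional covariate generally has no polynomial rate (Mas, 2012). The concurrent structure allows us to avoid matching whole paths.

We use the maximum norm on $\mathbb R^K$. For a constant $\Lambda\ge1$, consider the following conditions on the covariate.

**(D1)** $K=1$, $\mathbb E\|X\|_\infty\le\Lambda$, and for all $s<t$ the pair $(X(s),X(t))$ has a density bounded by $\Lambda(t-s)^{-\Lambda}$.

**(D2)** $\mathbb E\|X\|_\infty\le\Lambda$, and for all $s<t$ the law of $X(t)$ given $X(s)=z$ has a version $M_{st}(z,\cdot)$ with

$$d_{\mathrm{TV}}\big(M_{st}(z,\cdot),M_{st}(z',\cdot)\big)\le\Lambda(t-s)^{-\Lambda}|z-z'|\qquad\text{for all }z,z'\in\mathbb R^K.$$

Write $\|y\|_\gamma=\|y\|_\infty+\sup_{h>0}h^{-\gamma}\omega(y,h)$ for the Hölder norm.

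**Theorem 6 (Polynomial rates)** *Fix $K$, $\Lambda\ge1$ and $\gamma\in(0,1]$. There are $c>0$ and $n_0$, depending only on these constants, such that for $n\ge n_0$ there are procedures $\hat B_1$ and $\hat B_2$ with the following properties.*

*(a) $\hat B_1$ is $(\alpha,n^{-c})$-valid for all concurrent models. $\hat B_2$ is $(\alpha,n^{-c})$-valid for all concurrent models whose covariate satisfies (D2).*

*(b) Let $j\in\{1,2\}$. If (D$j$) holds and $\mathbb E\|Y\|_\gamma\le\Lambda$, then with probability at least $1-n^{-c}$,*

$$|\hat B_j|\le w_{\alpha-n^{-c}}(X_{\mathsf{new}})+n^{-c}.$$

Neither validity statement restricts $g$ or the law of $U$. The procedure $\hat B_2$ applies to covariate paths that never meet, and Theorem 4(a) shows that some knowledge of the covariate law is then unavoidable.

The proof gives each covariate path one of polynomially many labels in each window. For a fixed value of the noise, the response is then close to a lookup table indexed by window and label. The conditional law of $Y$ is therefore close to a mixture of tables whose weights do not depend on $x$. Such a mixture can be estimated from polynomially many subjects, even if none of them has the target's combination of labels.

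## 4 A Distribution-Free Kac-Rice Band

The procedures of Theorem 6 use exhaustive search. We now give a fast band for $K=1$, with the Kac-Rice band as its benchmark.

Let $\hat f(t,z)$ and $\hat\sigma(t)>0$ be continuous functions, either fixed or fitted on independent data. Define the scores $S_i(t)=|Y_i(t)-\hat f(t,X_i(t))|/\hat\sigma(t)$. Fix $r$ and write $x=X_{\mathsf{new}}$.

Subject $i$ is *eligible* for window $l$ if there is a time $t_l\in I_l$ such that $(-1)^l(X_i-x)$ vanishes at $t_l$, is nonpositive on $[t_l-2/r,t_l]$, and is nonnegative on $[t_l,t_l+2/r]$. All intervals are intersected with $[0,1]$. A *team* consists of $r$ distinct subjects $i_1,\dots,i_r$, with $i_l$ eligible for window $l$.

By the intermediate value theorem, $X_{i_l}$ and $X_{i_{l+1}}$ meet at some time $s_l\in[t_l,t_{l+1}]$. Put $s_0=0$ and $s_r=1$, and call $[s_{l-1},s_l]$ the *leg* of subject $i_l$.

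**Algorithm 2: Calibration by teams**

1. Using only the covariates, find the largest number $k$ of disjoint teams. This is a bipartite matching problem.
2. Say that $i_l$ raises an *alarm* at level $u$ if $S_{i_l}$ exceeds $u$ on its leg and either $l=1$ or $S_{i_l}(s_{l-1})\le u$. Let $\hat\kappa(u)$ be the total number of alarms divided by $k$.
3. Let $\hat u$ be the smallest $u\in\{1/n,2/n,\dots,n\}$ with $\hat\kappa(u)\le\alpha-1/n-\sqrt{6\log(n)/k}$. Put $\hat u=\infty$ if $k=0$ or there is no such $u$.
4. Let $\hat\omega$ be the $\lfloor\delta(n+1)\rfloor$-th largest of the oscillations $\omega(S_i,1/r)$, $i\le n$.

*Output:* the band $\hat f(t,x(t))\pm(\hat u+\hat\omega)\hat\sigma(t)$.

For the benchmark, consider the model of Creutzinger et al. (2026) with one covariate,

$$Y(t)=\beta_0(t)+\beta_1(t)X(t)+\sigma(t)\mathcal T(t),\qquad\mathcal T=\mathcal Z\sqrt{\nu/\chi^2_\nu}.\tag{5}$$

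Here $\beta_0$, $\beta_1$ and $\sigma>0$ are continuous, and $X$, $\mathcal Z$ and $\chi_\nu^2$ are independent. The process $\mathcal Z$ is centered Gaussian with unit variance, $C^1$ paths and roughness $\tau(t)=\mathrm{Var}(\mathcal Z'(t))^{1/2}>0$. The Kac-Rice inequality (Liebl and Reimherr, 2023) states that, for $u>0$,

$$\mathbb P\Big(\max_{[a,b]}|\mathcal T|>u\Big)\le\mathbb P(|\mathcal T(a)|>u)+\frac1\pi\Big(1+\frac{u^2}{\nu}\Big)^{-\nu/2}\int_a^b\tau(t)\,dt.\tag{6}$$

Let $\kappa(u)$ be the right-hand side for $[a,b]=[0,1]$. The parametric critical value $u_\alpha$ solves $\kappa(u_\alpha)=\alpha$.

**Theorem 7 (Kac-Rice calibration)** *Let $K=1$ and $1/(n+1)\le\delta<1$.*

*(a) Algorithm 2 is $(\alpha,\delta)$-valid for all concurrent models.*

*(b) Assume (5). Let $X$ be Gaussian with $C^1$ paths, with $(X(t),X'(t))$ nondegenerate for every $t$. Let $\hat f(t,z)=\hat\beta_0(t)+\hat\beta_1(t)z$, and suppose that $\hat\beta_0$, $\hat\beta_1$ and $\hat\sigma$ have uniform errors $O_P(n^{-1/2})$. If $r\to\infty$ and $r\sqrt{\log(n)/n}\to0$, then*

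$$\hat u+\hat\omega\le u_\alpha+O_P\Big(r\sqrt{\log(n)/n}+\delta^{-1/\nu}/r\Big),$$

*where $\delta$ may depend on $n$.*

For $r\asymp(n/\log n)^{1/4}$ and fixed $\delta$, the excess is of order $(\log(n)/n)^{1/4}$. If $\nu>4$, it still vanishes with $\delta=1/(n+1)$.

## 5 Conclusion

In model (1), the geometry of the covariate paths decides whether conditional prediction needs distributional assumptions. If the paths cross, finite-sample validity with an arbitrarily small fixed slack is compatible with oracle width. If they do not, further assumptions are needed. This is the case for continuous time-constant covariates, such as height and mass in the sprint study of Creutzinger et al. (2026).

Our analysis requires curves observed without measurement error and noise that is independent of the covariate. It does not cover lagged effects, such as those studied by Kneip et al. (2026). The exponent in Theorem 6 is small and has not been optimized, and we have not evaluated the bands numerically. The optimal exponent is open, as is the question of whether a polynomial-time procedure can approach the oracle area at a polynomial rate.

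## Appendix A. Proofs

Section A.1 gives examples for the assumptions, Section A.2 contains three lemmas, and Section A.3 proves the theorems.

### A.1 Discussion of the Assumptions

The crossing condition holds if $K=1$ and every interval contains times $s<t$ for which $(X(s),X(t))$ has a density. Almost surely, $(x(s),x(t))$ is a Lebesgue density point of the set on which that density is positive. The event $\{X(s)<x(s),\,X(t)>x(t)\}$ then has positive probability, and it forces a meeting. By conditioning, discrete time-constant covariates can be added.

The condition also holds for $K$ independent fractional Brownian motions of index $H<1/K$ with independent standard normal starting points. The difference of two such motions has an occupation density on every interval (Geman and Horowitz, 1980), so its range has positive volume. The starting point of the second path therefore produces a meeting with positive probability.

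The condition fails if some component of $X$ is constant in time and has no atoms. It also fails if $K\ge2$, the paths are $C^1$, and the $X(t)$ have uniformly bounded densities. Indeed, if two $L$-Lipschitz paths meet, they are within $2L/N$ at one of $N$ equally spaced times. This has probability $O(N^{1-K})$.

Condition (D2), and (D1) when $K=1$, hold for some $\Lambda$ if $X$ is continuous and Gaussian and the covariance matrix of $(X(s),X(t))$ has smallest eigenvalue at least a constant times a power of $t-s$. This follows from the formulas for Gaussian densities and conditional laws. Independent stationary Matérn components are an example.

### A.2 Lemmas

The first lemma collects standard bounds.

**Lemma 8** *(a) Let $\xi_0,\dots,\xi_k$ be iid real variables, and let $\xi_{(j)}$ be the $j$-th largest of $\xi_1,\dots,\xi_k$. Then $\mathbb P(\xi_0>\xi_{(j)})\le j/(k+1)$ and $\mathbb P(\xi_{(j)}>u)\le(k/j)\,\mathbb P(\xi_0>u)$.*

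*(b) The empirical law $P_k$ of $k$ iid vectors in $\mathbb R^r$ with law $P$ satisfies $\mathbb E\sup_{\text{boxes}}|P_k-P|\le v(r,k)$.*

*(c) For $L$ functions with values in $[-1,1]$, the largest absolute deviation of their means over $n$ iid observations from their expectations has mean at most $\sqrt{2\log(2L)/n}$.*

**Proof** Part (a) follows from exchangeability and Markov's inequality. Part (c) is the maximal inequality for sub-Gaussian variables. Part (b) follows from the same inequality after symmetrization, since boxes select at most $(k+1)^{2r}$ subsets of $k$ points; see Devroye and Lugosi (2001, Chapters 2 and 3). ■

**Lemma 9 (Matching)** *In every concurrent model, Algorithm 1 has the following properties.*

*(a) For every $r$, every sample size and almost every $x$,*

$$\mathbb P\Big(Y^x_{\mathsf{new}}\notin B_r^{+\omega(Y^x_{\mathsf{new}},1/r)}\Big)\le\alpha.$$

*(b) For almost every $x$ and every $\epsilon>0$, the probability that the run succeeds and $|B_r|>w_\alpha(x)+\epsilon$ tends to zero as $r\to\infty$, uniformly in the sample size.*

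*(c) Let $\pi_r(n)$ be the success probability with sample size $n$ and an independent target drawn from $\mu$. Then $\pi_r(n)$ is nondecreasing in $n$. Under the crossing condition, it tends to one for every $r\ge2/\alpha$.*

**Proof** For $r<2/\alpha$ the run always fails, so assume $r\ge2/\alpha$. Let $\mathcal F$ be generated by the references, the pilots and the covariates of the candidates. Success, the times $t_l$ and $s_{il}$, and the identities of the matches are $\mathcal F$-measurable. Given $\mathcal F$, the noise variables of the matches and $U_{\mathsf{new}}$ are therefore iid copies of $U$.

Call a value of the noise *irregular* if $\omega(Y^{Z_j},h_j)>1/r$ for some $j$ for which $Z_j$ and $h_j$ are defined. Let $H(y)$ be the largest $h\in\{1,\frac12,\dots\}$ with $\omega(y,h)\le1/r$. Irregularity at $j$ means that

$$H(Y^{Z_j})<\min_{i\le rj(j+1)}H(W_i).$$

For noise independent of $\mathcal F$, the curve $Y^{Z_j}$ has the law of $Y$ and is independent of the pilots. By Lemma 8(a),

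$$\mathbb P(U\text{ is irregular})\le\sum_{j\ge1}\frac1{rj(j+1)}=\frac1r.\tag{7}$$

For each match, define the unobserved vector $V_i^*=(Y_i^x(t_1),\dots,Y_i^x(t_r))$, and define $V^*_{\mathsf{new}}$ in the same way. Given $\mathcal F$, these vectors are iid. The reference $Z_{j_l}$ meets $X_i$ at $s_{il}$ and meets $x$ at $t_l$. Hence (1) gives the identities

$$V_{il}=Y_i^{Z_{j_l}}(s_{il}),\qquad V^*_{il}=Y_i^{Z_{j_l}}(t_l).$$

Since $|s_{il}-t_l|\le h_{j_l}$, it follows that

$$\|V_i-V_i^*\|_\infty\le1/r\quad\text{unless }U_i\text{ is irregular}.\tag{8}$$

Let $b$ be the fraction of matches with irregular noise. Let $\Delta$ be the largest deviation, over boxes, between the empirical law of the $V_i^*$ and their law given $\mathcal F$. Set $b=\Delta=0$ on failure. By (7) and Lemma 8(b), $\mathbb Eb\le1/r$ and $\mathbb E\Delta\le1/r$.

(a) By (8), the box $\prod_l[a_l-1/r,b_l+1/r]$ contains at least a fraction $1-\alpha+2/r-b$ of the $V_i^*$. Given $\mathcal F$ and the noise of the matches, it therefore misses $V^*_{\mathsf{new}}$ with probability at most $\alpha-2/r+b+\Delta$. This bound is nonnegative, so it also holds on failure. Its expectation is at most $\alpha$. Finally, on $I_l$ the curve $Y^x_{\mathsf{new}}$ stays within $\omega(Y^x_{\mathsf{new}},1/r)$ of its value at $t_l$.

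(b) Choose a band with area below $w_\alpha(x)+\epsilon/2$ and miscoverage below $\alpha$. By inner regularity, it contains a compact subset of $C[0,1]$ of probability greater than $1-\alpha$. This subset is equicontinuous, so its envelope is a band $B$ with continuous boundaries. It satisfies $|B|<w_\alpha(x)+\epsilon/2$ and $\alpha':=\mathbb P(Y^x\notin B)<\alpha$.

By (8), the box $\prod_lB^{+1/r}(t_l)$ contains at least a fraction $1-\alpha'-\Delta-b$ of the $V_i$. It is admissible in Step 4 unless $b+\Delta>\alpha-\alpha'-2/r$, which has probability $O(1/r)$ by Markov's inequality. When it is admissible,

$$|B_r|\le\frac1r\sum_{l=1}^r|B(t_l)|+\frac4r.$$

This Riemann sum tends to $|B|$, uniformly in the choice of the $t_l\in I_l$.

(c) A successful run is unchanged when subjects are appended to the sample, so $\pi_r$ is nondecreasing. It remains to show that, under the crossing condition, the run succeeds almost surely on an infinite sample.

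All $j_l$ are finite almost surely, and all $h_j$ are positive by continuity. Condition on the references and pilots, and label each target by $(j_l,\lfloor t_l/h_{j_l}\rfloor)_{l\le r}$. There are countably many labels, so almost every target has a label of positive $\mu$-probability. Every candidate with that label is a match. Hence there are infinitely many matches. ■

For the last lemma, fix integers $r,D,N\ge1$ and a number $\epsilon>0$. Let $\mathcal X_0$ be a Borel set of *labelled* paths, with Borel labels $\lambda_l:\mathcal X_0\to\{1,\dots,D\}$ for $l\le r$. A *table* is a map

$$T:\{1,\dots,r\}\times\{1,\dots,D\}\to\{j\epsilon:j=-r,\dots,r\}.$$

For $x\in\mathcal X_0$, let $T[x]$ be the step function equal to $T(l,\lambda_l(x))$ on $I_l$. Let $\mathcal Q$ be the set of $N$-tuples of tables, so that $\log|\mathcal Q|=NrD\log(2r+1)$.

The proof below combines Maurey's sampling argument (Pisier, 1981) with the minimum distance method of Yatracos (1985).

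**Lemma 10 (Mixtures of tables)** *There is a procedure $\hat B$, depending only on the objects above, $\alpha$ and $n$ observations, with the following property. Suppose that some random table $T$, independent of $X$, satisfies*

$$\mathbb P\big(X\in\mathcal X_0,\ \|Y-T[X]\|_\infty>\epsilon\big)\le\eta.\tag{9}$$

*Put $e=3\eta+3v(r,N)+2\sqrt{2\log(4|\mathcal Q|^2)/n}$. Then $\hat B$ is $(\alpha,e)$-valid in this model, and for every $\theta>0$,*

$$\mathbb P\big(X_{\mathsf{new}}\in\mathcal X_0,\ |\hat B|>w_{\alpha-\theta}(X_{\mathsf{new}})+16\epsilon\big)\le2e/\theta.$$

**Proof** Let $P(\cdot|x)$ be the conditional law of $Y$. For $Q=(T_1,\dots,T_N)\in\mathcal Q$, let $Q(\cdot|x)$ be the empirical law of $T_1[x],\dots,T_N[x]$. For two conditional laws and $a>0$, define

$$d_a(Q,Q')=\int_{\mathcal X_0}\sup_B\big\{Q(B|x)-Q'(B^{+a}|x)\big\}\,\mu(dx),$$

where the supremum runs over step bands. The integrand is nonnegative, as $B\equiv\mathbb R$ is allowed. Moreover, $d_{a+a'}(Q,Q'')\le d_a(Q,Q')+d_{a'}(Q',Q'')$.

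*Approximation.* Let $\bar Q(\cdot|x)$ be the law of $T[x]$. Since $T$ is independent of $X$, (9) gives $d_\epsilon(P,\bar Q)\le\eta$ and $d_\epsilon(\bar Q,P)\le\eta$. Draw $N$ independent copies of $T$, apply Lemma 8(b) for each $x$, and integrate over $x$. Some realization $Q^*\in\mathcal Q$ then satisfies

$$\int_{\mathcal X_0}\sup_B|Q^*(B|x)-\bar Q(B|x)|\,\mu(dx)\le v(r,N).$$

Thus both $d_\epsilon(Q^*,P)$ and $d_\epsilon(P,Q^*)$ are at most $\rho:=\eta+v(r,N)$.

*Estimation.* For each ordered pair $Q,Q'\in\mathcal Q$ and each $x\in\mathcal X_0$, choose a step band $B$ that maximizes $Q(B|x)-Q'(B^{+2\epsilon}|x)$. This expression takes finitely many values, and we let the choice depend on $x$ only through its labels. With this $B$, put

$$F_{QQ'}(x,y)=Q(B|x)-\mathbb 1\{y\in B^{+\epsilon}\},\qquad G_{QQ'}(x,y)=\mathbb 1\{y\in B^{+\epsilon}\}-Q'(B^{+2\epsilon}|x).$$

Set both functions to zero for $x\notin\mathcal X_0$. Their means under the law of $(X,Y)$ satisfy

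$$\mathbb EF_{QQ'}\le d_\epsilon(Q,P),\qquad\mathbb EG_{QQ'}\le d_\epsilon(P,Q'),\qquad\mathbb EF_{QQ'}+\mathbb EG_{QQ'}=d_{2\epsilon}(Q,Q').\tag{10}$$

Let $\hat Q$ minimize, over $Q\in\mathcal Q$, the largest of the sample means of $F_{QQ'}$ and $G_{Q'Q}$, $Q'\in\mathcal Q$. Let $\Gamma$ be the largest absolute difference between sample mean and expectation among all $2|\mathcal Q|^2$ functions.

By (10), the criterion at $Q^*$ is at most $\rho+\Gamma$. Hence the population means of $F_{\hat QQ^*}$ and $G_{Q^*\hat Q}$ are at most $\rho+2\Gamma$. Those of $G_{\hat QQ^*}$ and $F_{Q^*\hat Q}$ are at most $\rho$. The identity in (10) now bounds $d_{2\epsilon}(\hat Q,Q^*)$ and $d_{2\epsilon}(Q^*,\hat Q)$ by $2\rho+2\Gamma$. The triangle inequality and Lemma 8(c) give

$$\mathbb E\,d_{3\epsilon}(\hat Q,P)\le e,\qquad\mathbb E\,d_{3\epsilon}(P,\hat Q)\le e.\tag{11}$$

*The band.* For $x\in\mathcal X_0$, let $\tilde B$ be a step band of least area with $\hat Q(\tilde B|x)\ge1-\alpha$, and return $\hat B=\tilde B^{+3\epsilon}$. For other $x$, return $\mathbb R$. Given the sample and $X_{\mathsf{new}}=x\in\mathcal X_0$, the miscoverage exceeds $\alpha$ by at most the integrand of $d_{3\epsilon}(\hat Q,P)$. Validity follows from (11).

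*The area.* For $x\in\mathcal X_0$, let $b(x)=\mathbb P(\|Y^x-T[x]\|_\infty>\epsilon)$, and let $b'(x)$ be the integrand of $d_{3\epsilon}(P,\hat Q)$. Suppose that $b(x)+b'(x)\le\theta$. Let $B$ be any band with $\mathbb P(Y^x\notin B)<\alpha-\theta$, and let $B'$ be the envelope of those possible values of $T[x]$ that lie in $B^{+\epsilon}$. Then $B'$ is a step band and $|B'|\le|B|+2\epsilon$.

If $Y^x\in B$ and $\|Y^x-T[x]\|_\infty\le\epsilon$, then $Y^x\in(B')^{+\epsilon}$. Therefore

$$\hat Q\big((B')^{+4\epsilon}\,\big|\,x\big)\ge P\big((B')^{+\epsilon}\,\big|\,x\big)-b'(x)\ge1-\alpha.$$

It follows that $|\hat B|\le|B'|+14\epsilon\le|B|+16\epsilon$, and we may take the infimum over $B$. By (9), (11) and Markov's inequality, the probability that $X_{\mathsf{new}}\in\mathcal X_0$ and $b+b'>\theta$ is at most $(\eta+e)/\theta\le2e/\theta$. ■

### A.3 Theorems

**Proof of Theorem 3** (a) The resolution $\hat r$ is independent of the second half of the sample and of the new pair. Conditioning on it, Lemma 9(a) gives (3), and Lemma 8(a) gives $\mathbb P(\omega(Y_{\mathsf{new}},1/\hat r)>\hat\omega)\le\delta$. If $Y_{\mathsf{new}}\notin\hat B$, then either this event or the event in (3) occurs. Integrating (3) over $A$ proves validity.

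(b) For fixed $r\ge2/\alpha$ and large $n$, Lemma 9(c) gives $\mathbb P(\hat r\ge r)\ge\pi_r(q-1)^{r^2}\to1$. Thus $\hat r\to\infty$ in probability. For $r\ge2$, independence and the monotonicity of $\pi_r$ give

$$\mathbb P(\hat r=r,\ \text{the final run fails})\le\pi_r(q-1)^{r^2}\big(1-\pi_r(n_2)\big)\le\max_{0\le p\le1}p^{r^2}(1-p)\le r^{-2}.$$

For every $R\ge2$, the failure probability is therefore at most $\mathbb P(\hat r<R)+\sum_{r\ge R}r^{-2}$, so it tends to zero. Lemma 9(b) and dominated convergence now yield $|B_{\hat r}|\le w_\alpha(X_{\mathsf{new}})+o_P(1)$.

Finally, $\lfloor\delta(n_2+1)\rfloor\ge\delta n_2/2$, so Lemma 8(a) gives

$$\mathbb P(\hat\omega>\epsilon)\le\frac2\delta\,\mathbb P\big(\omega(Y_{\mathsf{new}},1/\hat r)>\epsilon\big).$$

For fixed $\delta$, this tends to zero because $Y_{\mathsf{new}}$ is continuous. Under equicontinuity, $\hat\omega$ is bounded by the common modulus of continuity at $1/\hat r$, whatever $\delta$ is. ■

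**Proof of Theorem 4** (a) We adapt the finite-population argument of Barber et al. (2021). There is an interval $I$ for which

$$A=\{x:\mu(z\text{ meets }x\text{ in }I)=0\}$$

has probability $a>0$. Choose a smooth $\phi\ge0$ supported in $I$ with $\int\phi=1$.

Draw a list $(x_j,\xi_j)$, $j\le L$, iid from $\mu\otimes\mathcal N(0,1)$. Almost surely, no listed path in $A$ meets another listed path during $I$. Given the list, let $X$ be uniform on the listed paths, let $U\sim\mathcal N(0,1)$, and put

$$g(t,z,U)=\begin{cases}\xi_j\phi(t),&\text{if }t\in I\text{ and }z=x_j(t)\text{ for a listed }x_j\in A,\\ U\phi(t),&\text{otherwise.}\end{cases}$$

The response is $\xi_j\phi$ along a listed path $x_j\in A$, and $U\phi$ along every other listed path. This is therefore a concurrent model.

Apply validity to the set $\{x_j:x_j\in A,\ \xi_j\ge u\}$, whose probability has mean $a\Phi(-u)$, and average over the list. Given that the $n+1$ sampled indices are distinct, the data have exactly the law they have in the model $Y=U\phi$, $X\sim\mu$. The indices are distinct with probability tending to one as $L\to\infty$. In that model, therefore,

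$$\mathbb P(U_{\mathsf{new}}\phi\notin\hat B,\ X_{\mathsf{new}}\in A,\ U_{\mathsf{new}}\ge u)\le\alpha a\Phi(-u)+\delta.$$

Let $E_+$ be the event that $\xi\phi\in\hat B$ for some $\xi\ge u$. Since $U_{\mathsf{new}}$ is independent of $(\hat B,X_{\mathsf{new}})$,

$$\mathbb P(E_+^c,\ X_{\mathsf{new}}\in A)\le\alpha a+\delta/\Phi(-u).$$

The same bound holds for the event $E_-$ that $\xi\phi\in\hat B$ for some $\xi\le-u$. On $E_+\cap E_-$ we have $|\hat B|\ge2u$, which proves the claim.

(b) We use a local perturbation, as in Lei and Wasserman (2014). Fix $t_0$ and a compact set $C\subset\mathbb R^K$. For $s>0$, add to $g$ the continuous function

$$s\,\big(1-s|t-t_0|-s\operatorname{dist}(z,C)\big)_+.$$

This gives another concurrent model. If $x(t_0)\notin C$, the response along $x$ is unchanged for all large $s$. If $x(t_0)\in C$, its value at $t_0$ increases by $s$. Validity and Fatou's lemma, as $s\to\infty$, give in the original model

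$$\mathbb P\big(\hat B(t_0)\text{ is bounded},\ X_{\mathsf{new}}(t_0)\in C,\ X_i(t_0)\notin C\text{ for all }i\big)\le\alpha\,\mathbb P(X(t_0)\in C)+\delta.$$

By inner regularity, this extends to Borel sets $C$. Summing over a partition of $\mathbb R^K$ into $L$ sets of equal probability gives

$$\mathbb P(\hat B(t_0)\text{ is bounded})\le\alpha+L\delta+n/L.$$

Take $L=\lceil\sqrt{n/\delta}\,\rceil$ and integrate over $t_0$. A band of finite area is bounded at almost every time, so the claim follows. ■

**Proof of Theorem 6** For an integer $p\ge2$, put

$$r=\lceil p^{2/\gamma}\rceil,\quad R=\Lambda p,\quad k=\lceil10\Lambda pR^2r^{1+\Lambda}\rceil,\quad m=k^4,\quad h=1/\lceil(mp^2)^{1/\gamma}\rceil.$$

Then $m\ge r$ and $h\le1/r$. Set aside $m$ reference paths $Z_j$ and $mp$ pilot curves $W_i$, all from different subjects. Define

$$\epsilon_1=\max_{i\le p}\Big\{\omega(W_i,1/r)+\frac{\|W_i\|_\infty}{r}\Big\},\qquad\epsilon_2=\max_{i\le mp}\omega(W_i,h),\qquad\epsilon=2\epsilon_1+2\epsilon_2+\frac1p.$$

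Let $(X,Y)$ be a fresh pair with noise $U$. For each procedure, we define labels and a real-valued array $T'$ that is independent of $X$ given the references and pilots. We show that

$$\mathbb P\Big(X\in\mathcal X_0,\ \max_l\min_{t\in I_l}\big|Y(t)-T'(l,\lambda_l(X))\big|>\epsilon_2\Big)\le\frac2p.\tag{12}$$

The array is used only in the analysis.

*Labels for $\hat B_1$.* A path is labelled if it meets some reference in every window. Let $Z_j$ be the first reference that it meets in $I_l$, and let $t$ be their first meeting time there. Its label is $(j,a)$ with $a=h\lfloor t/h\rfloor$, so we can take $D=m(1+1/h)$.

Put $T'(l,(j,a))=Y^{Z_j}(a)$. At the meeting time, $Y(t)=Y^{Z_j}(t)$. The event in (12) therefore requires $\omega(Y^{Z_j},h)>\epsilon_2$ for some $j\le m$. By Lemma 8(a), this has probability at most $1/p$ in every concurrent model.

*Labels for $\hat B_2$.* A path is labelled if $\|x\|_\infty\le R$. Partition $[-R,R]^K$ into $D=\lceil2R\Lambda rp\,h^{-\Lambda}\rceil^K$ equal cubes, with centers $z_a$. Put $s_l=(l-1)/r$, and let $\lambda_l(x)$ be the cube containing $x(s_l)$.

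Under (D2), draw $\zeta_{la}\sim M_{s_l,s_l+h}(z_a,\cdot)$ independently of everything else, and put $T'(l,a)=g(s_l+h,\zeta_{la},U)$. Given $U$, the pilots and $X(s_l)=z$ in cube $a$, the laws of $\zeta_{la}$ and $X(s_l+h)$ differ by at most $1/(rp)$ in total variation. Hence

$$\mathbb P\big(X\in\mathcal X_0,\ |Y(s_l)-T'(l,\lambda_l(X))|>\epsilon_2\big)\le\mathbb P(\omega(Y,h)>\epsilon_2)+\frac1{rp}\le\frac2{rp}.$$

Summing over $l$ gives (12).

*Validity.* By Lemma 8(a), with probability at least $1-1/p$ we have $\omega(Y,1/r)\le\epsilon_1$ and $\|Y\|_\infty\le r\epsilon_1$. Suppose that this holds, that $X$ is labelled, and that the event in (12) does not occur. Then $T'(l,\lambda_l(X))$ is within $\epsilon/2$ of $Y$ throughout $I_l$, and its absolute value is at most $r\epsilon$.

Round $T'$ to the nearest permitted value to obtain a table $T$. Conditionally on the references and pilots, (9) then holds with a random $\eta$ satisfying $\mathbb E\eta\le3/p$.

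Let $N$ be the smallest integer with $v(r,N)\le1/p$. Apply Lemma 10 to $\lceil2p^2\log(4|\mathcal Q|^2)\rceil$ further subjects. Then $\mathbb Ee\le14/p$, so the resulting procedure is $(\alpha,14/p)$-valid for the stated class.

Each of $r$, $m$, $1/h$, $D$ and $N$ is bounded by a power of $p$. The total number of subjects is thus at most $p^C$, where $C$ depends only on $K$, $\Lambda$ and $\gamma$. We take $p=\lfloor n^{1/C}\rfloor$.

*Unlabelled paths.* Under (D2), Markov's inequality gives $\mathbb P(X\notin\mathcal X_0)\le1/p$ for $\hat B_2$.

Now consider $\hat B_1$ under (D1), and fix a window $[s,t]$. Divide $[-R,R]^2$ into $k^2$ equal cells. Call a cell *heavy* if $(X(s),X(t))$ falls in it with probability at least $k^{-3}$. The other cells have total probability at most $1/k$.

There are fewer than $2k$ diagonals running from upper left to lower right. On each, at most one heavy cell has no heavy cell to its upper left. These exceptional cells have total probability at most $2k\cdot\Lambda r^\Lambda(2R/k)^2$.

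If $(x(s),x(t))$ lies in any remaining cell, then each reference satisfies $Z(s)\le x(s)$ and $Z(t)\ge x(t)$ with probability at least $k^{-3}$. In that case it meets $x$ in the window. All $m=k^4$ references fail to do so with probability at most $\exp(-k)$. Consequently,

$$\mathbb P(X\notin\mathcal X_0)\le\frac1p+r\Big(\frac1k+\frac{8\Lambda r^\Lambda R^2}{k}+\exp(-k)\Big)\le\frac2p.$$

*Area.* If $\mathbb E\|Y\|_\gamma\le\Lambda$, then $\mathbb E\epsilon_1\le p\Lambda r^{-\gamma}\le\Lambda/p$ and $\mathbb E\epsilon_2\le mp\Lambda h^\gamma\le\Lambda/p$. Thus $\mathbb E\epsilon\le5\Lambda/p$. Lemma 10 with $\theta=p^{-1/2}$ and Markov's inequality give

$$\mathbb P\big(|\hat B_j|>w_{\alpha-\theta}(X_{\mathsf{new}})+\theta\big)\le\frac2p+\frac{28+80\Lambda}{\sqrt p}.$$

Since $w_\alpha$ is nonincreasing in $\alpha$, both assertions follow with $c=1/(3C)$ for all large $n$. ■

**Proof of Theorem 7** (a) Condition on $\hat f$, $\hat\sigma$ and all covariates. For a path $z$, let $S^z$ be the score along $z$ computed with the noise $U_{\mathsf{new}}$. For a team, let $\zeta$ be the path that follows $X_{i_l}$ on the $l$-th leg. It is well defined at the ends of the legs, and $\zeta(t_l)=x(t_l)$ for all $l$.

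If $\max S^x>u+\omega(S^x,1/r)$, then $S^\zeta(t_l)=S^x(t_l)>u$ for some $l$. On the first leg where $S^\zeta$ exceeds $u$, it satisfies the alarm condition. This is the decomposition behind the union bound of Hunter (1976). On the $l$-th leg, $S^\zeta$ has the same conditional law as $S_{i_l}$. Summing over legs and averaging over teams, we obtain

$$\mathbb P\big(\max S^x>u+\omega(S^x,1/r)\big)\le\bar\kappa(u),\tag{13}$$

where $\bar\kappa(u)$ is the conditional mean of $\hat\kappa(u)$.

Since the teams are disjoint, $k\hat\kappa(u)$ is a sum of independent indicators. For $0\le a<\bar\kappa(u)$, Chernoff's bound gives

$$\mathbb P(\hat\kappa(u)\le a)\le\exp\Big(-\frac{k(\bar\kappa(u)-a)^2}{2\bar\kappa(u)}\Big),$$

and the right-hand side decreases in $\bar\kappa(u)$. A value $u$ with $\bar\kappa(u)>\alpha-1/n$ therefore passes Step 3 with probability at most $n^{-3}$.

There are $n^2$ values of $u$. So, with conditional probability at least $1-1/n$, either $\hat u=\infty$ or $\bar\kappa(\hat u)\le\alpha-1/n$. By (13), the conditional probability that $\max S^x>\hat u+\omega(S^x,1/r)$ is at most $\alpha$. (If $\alpha<1/n$, then $\hat u=\infty$ always.) Unconditionally, Lemma 8(a) gives $\mathbb P(\omega(S_{\mathsf{new}},1/r)>\hat\omega)\le\delta$. Validity follows as in Theorem 3(a).

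(b) *The number of teams.* Fix $x\in C^1[0,1]$. Call a zero $t$ of $X-x$ *$\eta$-clean* if $X-x$ has one strict sign on $[t-\eta,t)$ and the opposite strict sign on $(t,t+\eta]$. We claim that there are $c,\eta>0$ with the following property. For either direction of the sign change, the interior of any interval $I$ with $|I|\le\eta$ contains such a zero with probability at least $c|I|$.

Fix $t_0$, and write $X=\xi\varphi+\tilde X$, where $\xi=X(t_0)$ and $\varphi(t)=\mathrm{Cov}(X(t),\xi)/\mathrm{Var}(\xi)$. Then $\varphi\in C^1$, $\varphi(t_0)=1$, and $\tilde X$ is independent of $\xi$. Near $t_0$, the sign of $X-x$ is that of $\xi-\psi$, where $\psi=(x-\tilde X)/\varphi$.

We have $\psi(t_0)=x(t_0)$, and $\psi'(t_0)$ is a nondegenerate normal variable. For some $\eta_0>0$, there is thus positive probability that $-2\le\psi'\le-1$ within $3\eta_0$ of $t_0$. On this event, for $I$ within $2\eta_0$ of $t_0$, the interval $\psi(I)$ has length at least $|I|$ and lies within $6\eta_0$ of $x(t_0)$. So $\xi$ falls in its interior with probability at least a constant times $|I|$, which produces an upward $\eta_0$-clean zero. The event $1\le\psi'\le2$ gives the other direction. Covering $[0,1]$ by finitely many of the $\eta_0$-neighborhoods proves the claim.

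A path has at most $1+1/\eta$ zeros that are $\eta$-clean. Let each subject with such a zero choose one uniformly at random. Assign the subject to the window containing that zero if the direction is the one required there. Once $2/r\le\eta$, assigned subjects are eligible. The number assigned to each window is binomial with mean at least $c'n/r$, where $c'>0$ depends on $x$. Since $n/r\gg\log n$, Chernoff's bound shows that $k\ge c'n/(2r)$ with probability tending to one. Integrating over $x$ gives $1/k=O_P(r/n)$.

*The critical value.* Since $\max_i\|X_i\|_\infty=O_P(\sqrt{\log n})$, there is a variable $e_n=O_P(\sqrt{\log(n)/n})$, depending only on the covariates and the fitted functions, such that

$$\big|S_i(t)-|\mathcal T_i(t)|\big|\le e_n\big(1+|\mathcal T_i(t)|\big)\qquad\text{for all }i\text{ and }t.\tag{14}$$

We work on the event, of probability tending to one, on which $re_n$ and $\log(n)/k$ are small. Below, $C$ denotes constants.

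Let $u\in[u_\alpha,u_\alpha+1]$ and $u'=u-Ce_n$. By (14), an alarm on the first leg implies that $|\mathcal T_{i_1}|$ exceeds $u'$ there. An alarm on leg $l\ge2$ implies one of two events. Either $|\mathcal T_{i_l}(s_{l-1})|$ lies within $Ce_n$ of $u$, which has probability $O(e_n)$. Or $|\mathcal T_{i_l}|$ starts the leg at or below $u'$ and then exceeds $u'$, which has probability at most the integral term of (6) for that leg at level $u'$. Summing over the legs gives

$$\bar\kappa(u)\le\kappa(u')+Cre_n.$$

Because $\kappa'(u_\alpha)<0$, there is a grid point $u\le u_\alpha+C(re_n+\sqrt{\log(n)/k})$ with

$$\bar\kappa(u)\le\alpha-1/n-2\sqrt{6\log(n)/k}.$$

The conditional variance of $\hat\kappa(u)$ is at most $\bar\kappa(u)/k\le1/k$. By Chebyshev's inequality, this $u$ passes Step 3 with conditional probability at least $1-1/(6\log n)$. Thus $\hat u\le u_\alpha+O_P(r\sqrt{\log(n)/n})$.

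*The enlargement.* By (14) and $re_n\le1$, we have $\omega(S_i,1/r)\le C(1+\|\mathcal T_i\|_{C^1})/r$. The norm $\|\mathcal Z\|_{C^1}$ has moments of all orders, and $\mathbb P(\chi^2_\nu<y)\le Cy^{\nu/2}$. Hence $\mathbb P(\|\mathcal T\|_{C^1}>y)\le Cy^{-\nu}$. The second bound in Lemma 8(a) gives $\hat\omega=O_P(\delta^{-1/\nu}/r)$. ■
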